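# Sparse + Group-Sparse Dirty Models: A Short Consistency Proof without Surrogate Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirty models estimate a high-dimensional parameter as the sum of a sparse part and a group-sparse part. Yang & Lozano (2017) proved that every local optimum of the resulting program obeys an $\ell_2$ error bound, even for non-convex losses and with no incoherence between the two parts. Their argument splits the estimator in two and compares the pieces with surrogate targets that depend on the estimator. We give a short, self-contained proof in which the estimator is never split. It rests on one inequality for the regularizer, obtained by exhibiting one vector in the dual unit ball. Under the same hypotheses, the constant in the bound improves from $3$ to $3/\sqrt2$.

## 1. Introduction

When parameters outnumber observations, estimation relies on low-dimensional structure, such as sparsity (Tibshirani, 1996) or group sparsity (Yuan & Lin, 2006). Some problems have both. In multi-task regression, for instance, a few features may matter to all tasks while others matter to only one. *Dirty models* (Jalali et al., 2010) accommodate this by writing the parameter as a sum and giving each summand its own penalty.

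The resulting regularizer is not decomposable in the sense of Negahban et al. (2012), so the standard error analysis does not apply directly. Yang & Ravikumar (2013) analyze general superpositions under a structural incoherence condition. Zhang & Zhang (2012, Section 6.3) treat the Lasso + group Lasso combination in regression, within a dual certificate theory for convex losses. The main result of Yang & Lozano (2017), their Theorem 1, needs neither incoherence nor convexity of the loss, and covers all $\ell_1/\ell_a$ group norms with $a\ge2$. Theirs is the only proof we know in this generality, and it tracks the two components of the estimator separately. Yet the conclusion concerns only their sum. *Can the proof work with the sum alone?*

We show that it can. Up to a Euclidean error term, the regularizer satisfies a reverse triangle inequality at the true parameter (Proposition 1). The theorem follows by inserting this inequality into the first-order optimality condition.

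Several ingredients come from earlier work. The treatment of local optima under restricted strong convexity is that of Loh & Wainwright (2015). Bounding the error through a well-chosen subgradient at the target is central to Zhang & Zhang (2012) and Lecué & Mendelson (2018). An inequality of similar form for the sorted $\ell_1$ norm is Lemma A.1 of Bellec et al. (2018). Our contribution is the construction in Section 4 and the short proof it yields. The further results of Yang & Lozano (2017) on support recovery with non-convex *penalties* concern a different estimator and are not treated here.

Section 2 fixes notation, and Section 3 recalls the earlier approach. Section 4 presents the construction, and Section 5 states the theorem. Complete proofs are in Appendices A and B.

## 2. The Dirty Norm: Setup and Dual Formulation

Let $\mathcal G$ be a partition of $\{1,\dots,p\}$ into groups. For an index set $A$, let $\theta_A$ agree with $\theta$ on $A$ and vanish elsewhere. Fix $a\in[2,\infty]$, and let $b\in[1,2]$ satisfy $1/a+1/b=1$. Write
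$$\|\theta\|_{1,a}=\sum_{G\in\mathcal G}\|\theta_G\|_a,\qquad \|\theta\|_{\infty,b}=\max_{G\in\mathcal G}\|\theta_G\|_b .$$
For positive weights $\lambda=(\lambda_1,\lambda_2)$, the dirty norm is
$$\|\theta\|_\lambda=\inf\big\{\lambda_1\|\alpha\|_1+\lambda_2\|\beta\|_{1,a}:\ \alpha+\beta=\theta\big\}. \tag{1}$$
Given a differentiable, possibly non-convex loss $\mathcal L$, positive weights $\eta=(\eta_1,\eta_2)$ and a radius $r$, we study the program
$$\underset{\|\theta\|_\eta\le r}{\text{minimize}}\quad \mathcal L(\theta)+\|\theta\|_\lambda . \tag{2}$$

**Dual formulation.** By (1), a vector $v$ satisfies $\langle v,\theta\rangle\le\|\theta\|_\lambda$ for all $\theta$ exactly when $\langle v,\alpha\rangle\le\lambda_1\|\alpha\|_1$ and $\langle v,\beta\rangle\le\lambda_2\|\beta\|_{1,a}$ for all $\alpha,\beta$. Hölder duality therefore identifies the dual unit ball $K$:
$$K=\{v:\ \|v\|_\infty\le\lambda_1,\ \|v\|_{\infty,b}\le\lambda_2\},\qquad \|\theta\|_\lambda=\max_{v\in K}\langle v,\theta\rangle. \tag{3}$$

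**The target.** Let $\theta^*=\alpha^*+\beta^*$, where $\alpha^*$ has $s$ nonzero entries and $\beta^*$ has $s_{\mathcal G}$ nonzero groups. Put $S=\operatorname{supp}(\theta^*)$ and $k_G=|G\cap S|$, and define
$$\Phi:=\Big(\sum_{G\in\mathcal G}\min\{k_G\lambda_1^2,\ \lambda_2^2\}\Big)^{1/2}\ \le\ \sqrt{\lambda_1^2s+\lambda_2^2s_{\mathcal G}} . \tag{4}$$
The inequality holds because each group with $\beta^*_G\ne0$ contributes at most $\lambda_2^2$ to the sum, and $\theta^*_G=\alpha^*_G$ on every other group.

## 3. Surrogate Components: central to prior work, yet avoidable

The $\ell_1$ norm is additive over disjoint supports, and the usual Lasso analysis depends on this. The dirty norm can lose additivity when the two supports meet the same group.

Yang & Lozano (2017, Section 4) respond by splitting the estimator as $\widetilde\alpha+\widetilde\beta$, optimally for (1). They then re-split the target as $\bar\alpha+\bar\beta$, by a coordinatewise rule that depends on $(\widetilde\alpha,\widetilde\beta)$. Their Proposition 1 shows that the errors $\widetilde\alpha-\bar\alpha$ and $\widetilde\beta-\bar\beta$ do not cancel, and relates the restrictions of these errors to five support sets. Their error analysis is built on these two error vectors. (We follow the account in their main text and have not consulted their supplement.)

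None of these objects is needed below. We use a single error vector and the single fixed set $S$.

## 4. The key step: Exchanging part of one dual vector for another

Fix $\Delta\in\mathbb R^p$. By (3), every vector of $K$ gives a lower bound on $\|\theta^*+\Delta\|_\lambda$. The natural candidate is the sum of a maximizer $z$ for $\theta^*$ and a maximizer $w$ for $\Delta$, but this sum may lie outside $K$. We therefore remove a piece $u$ of $w$ to make room for $z$:

1. Choose $z,w\in K$ with $\langle z,\theta^*\rangle=\|\theta^*\|_\lambda$ and $\langle w,\Delta\rangle=\|\Delta\|_\lambda$. Replacing $z$ by $z_S$, we may take $z$ to be supported on $S$.
2. On each group $G$, set $u_G=w_{G\cap S}+t_G\,w_{G\setminus S}$, where $t_G$ is the largest number in $[0,1]$ for which $\|u_G\|_b^b\le k_G\lambda_1^b$.

The number $t_G$ exists by continuity, since the value $0$ is admissible. The vector $z+w-u$ lies in $K$, and both $z$ and $u$ have Euclidean norm at most $\Phi$. Appendix A checks these facts and deduces the following.

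**Proposition 1.** *For every $\Delta\in\mathbb R^p$ and $\varepsilon\in[0,1]$,*
$$\|\theta^*+\Delta\|_\lambda\ \ge\ \|\theta^*\|_\lambda+\varepsilon\|\Delta\|_\lambda-(1+\varepsilon)\,\Phi\,\|\Delta\|_2 . \tag{5}$$

**Illustrative example.** Take one group of size three, $a=\infty$ and $\lambda=(1,2)$. The dirty norm is then the sum of the two largest absolute entries. The vectors $\theta^*=(1,0,0)$ and $\Delta=(0,1,1)$ have disjoint supports and norms $1$ and $2$, but their sum has norm $2$. Here $z=(1,0,0)$ and $w=(0,1,1)$, so $z+w\notin K$. The construction removes $u=(0,\frac12,\frac12)$ and leaves $z+w-u=(1,\frac12,\frac12)\in K$.

## 5. Statistical Guarantees for All Local Optima

We assume restricted strong convexity in the form used by Yang & Lozano (2017), though only at $\theta^*$.

**(RSC)** There are $\kappa_1,\kappa_2>0$ and $\tau_1,\tau_2\ge0$ such that $\mathcal E(\Delta):=\langle\nabla\mathcal L(\theta^*+\Delta)-\nabla\mathcal L(\theta^*),\Delta\rangle$ satisfies
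$$\mathcal E(\Delta)\ \ge\ \begin{cases}\kappa_1\|\Delta\|_2^2-\tau_1\|\Delta\|_\eta^2,&\text{if }\|\Delta\|_2\le1,\\[2pt] \kappa_2\|\Delta\|_2-\tau_2\|\Delta\|_\eta,&\text{if }\|\Delta\|_2\ge1.\end{cases}$$

**Theorem 1.** *Let $\mathcal L$ satisfy (RSC), and let $\theta^*$ be feasible for (2). Assume that $\lambda_1\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$, that $\lambda_2\ge4\|\nabla\mathcal L(\theta^*)\|_{\infty,b}$, and that*
$$r\le\min\Big\{\frac{\kappa_2}{4\tau_2},\ \frac{\kappa_2}{5\max\{\lambda_1/\eta_1,\lambda_2/\eta_2\}},\ \frac{\lambda_1}{8\tau_1\eta_1},\ \frac{\lambda_2}{8\tau_1\eta_2}\Big\}, \tag{6}$$
*where a fraction with zero denominator is $+\infty$. Then every local minimizer $\widetilde\theta$ of (2) satisfies*
$$\|\widetilde\theta-\theta^*\|_2\ \le\ \frac{3\Phi}{2\kappa_1}\ \le\ \frac{3}{\sqrt2\,\kappa_1}\max\big\{\lambda_1\sqrt s,\ \lambda_2\sqrt{s_{\mathcal G}}\big\}. \tag{7}$$

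**Remarks.** Theorem 1 of Yang & Lozano (2017) is the last bound in (7) with $3$ in place of $3/\sqrt2$, so it follows in full. The quantity $\Phi$ does not depend on how $\theta^*$ is split, so (7) holds for all choices of $(\alpha^*,\beta^*)$ at once.

The proof uses local minimality only to obtain the first-order inequality (8) below. Hence (7) also holds at every stationary point, meaning a feasible $\widetilde\theta$ at which some subgradient $g$ of $\|\cdot\|_\lambda$ satisfies $\langle\nabla\mathcal L(\widetilde\theta)+g,\theta-\widetilde\theta\rangle\ge0$ for all feasible $\theta$. Taking $\theta=\theta^*$ there gives (8).

## 6. Concluding Remarks

The $\ell_2$ guarantee for sparse + group-sparse models can be proved without looking at the components of the estimator. Their interaction is confined to one step, which makes room for one dual vector inside another, group by group. It would be interesting to know which other superposition norms admit such an exchange.

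## References

Bellec, P. C., Lecué, G., and Tsybakov, A. B. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46(6B), 2018. arXiv:1605.08651.

Jalali, A., Ravikumar, P., Sanghavi, S., and Ruan, C. A dirty model for multi-task learning. In *NIPS*, 23, 2010.

Lecué, G. and Mendelson, S. Regularization and the small-ball method I: sparse recovery. *Annals of Statistics*, 46(2), 2018. arXiv:1601.05584.

Loh, P. and Wainwright, M. J. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

Tibshirani, R. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58(1):267–288, 1996.

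Yang, E. and Lozano, A. C. Sparse + group-sparse dirty models: Statistical guarantees without unreasonable conditions and a case for non-convexity. In *ICML*, PMLR 70:3911–3920, 2017.

Yang, E. and Ravikumar, P. Dirty statistical models. In *NIPS*, 26, 2013.

Yuan, M. and Lin, Y. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68(1):49–67, 2006.

Zhang, C.-H. and Zhang, T. A general framework of dual certificate analysis for structured sparse recovery problems. arXiv:1201.3302, 2012.

## Appendix A. Proof of Proposition 1

Take $z,w,u$ as in Section 4, and let $v=z+\varepsilon(w-u)$.

**The vector $v$ lies in $K$.** It equals $z$ on $S$ and $\varepsilon(1-t_G)w$ on $G\setminus S$, so $\|v\|_\infty\le\lambda_1$. If $t_G=1$, then $v_G=z_G$ has $\ell_b$ norm at most $\lambda_2$. If $t_G<1$, maximality gives $\|u_G\|_b^b=k_G\lambda_1^b\ge\|z_G\|_b^b$. Since $z$ and $w-u$ have disjoint supports and $t_G^b+(1-t_G)^b\le1$,
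$$\|v_G\|_b^b\ \le\ \|u_G\|_b^b+\|w_G-u_G\|_b^b\ \le\ \|w_G\|_b^b\ \le\ \lambda_2^b .$$

**The vectors $z$ and $u$ are short.** Let $y$ be $z_G$ or $u_G$. In both cases $y\in K$ and $\|y\|_b^b\le k_G\lambda_1^b$. Because $b\le2$,
$$\|y\|_2^2\le\lambda_1^{2-b}\|y\|_b^b\le k_G\lambda_1^2\qquad\text{and}\qquad\|y\|_2^2\le\|y\|_b^2\le\lambda_2^2 .$$
Summing over groups gives $\|z\|_2\le\Phi$ and $\|u\|_2\le\Phi$.

Now (3) gives
$$\|\theta^*+\Delta\|_\lambda\ \ge\ \langle v,\theta^*+\Delta\rangle\ =\ \|\theta^*\|_\lambda+\varepsilon\|\Delta\|_\lambda+\langle z-\varepsilon u,\Delta\rangle,$$
and (5) follows by the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Theorem 1

Let $\Delta=\widetilde\theta-\theta^*$. The segment from $\widetilde\theta$ to $\theta^*$ is feasible. For small $h>0$, local minimality and convexity of the norm give
$$0\le\mathcal L(\widetilde\theta-h\Delta)-\mathcal L(\widetilde\theta)+h\big(\|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda\big).$$
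Dividing by $h$ and letting $h\downarrow0$,
$$\langle\nabla\mathcal L(\widetilde\theta),\Delta\rangle\le\|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda . \tag{8}$$
The assumptions on $\lambda$ say that $-4\nabla\mathcal L(\theta^*)\in K$. So by (3) and the triangle inequality,
$$\mathcal E(\Delta)\ \le\ \|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda+\tfrac14\|\Delta\|_\lambda\ \le\ \tfrac54\|\Delta\|_\lambda . \tag{9}$$

Both points are feasible, so $\|\Delta\|_\eta\le2r$. Condition (6) says that $2r\tau_2\le\kappa_2/2$, and that $\lambda_i\le\frac{\kappa_2}{5r}\eta_i$ and $2r\tau_1\eta_i\le\lambda_i/4$ for $i=1,2$. The norm (1) is monotone and homogeneous in its weights, so
$$\tau_2\|\Delta\|_\eta\le\frac{\kappa_2}2,\qquad \frac54\|\Delta\|_\lambda\le\frac{\kappa_2}2,\qquad \tau_1\|\Delta\|_\eta^2\le2r\tau_1\|\Delta\|_\eta\le\frac14\|\Delta\|_\lambda . \tag{10}$$

If $\|\Delta\|_2>1$, then (RSC) and (10) give $\mathcal E(\Delta)>\kappa_2/2\ge\frac54\|\Delta\|_\lambda$, contradicting (9). So the first case of (RSC) applies. Combining it with (9), (10) and Proposition 1 at $\varepsilon=\frac12$,
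$$\kappa_1\|\Delta\|_2^2\ \le\ \|\theta^*\|_\lambda-\|\theta^*+\Delta\|_\lambda+\tfrac12\|\Delta\|_\lambda\ \le\ \tfrac32\,\Phi\,\|\Delta\|_2 .$$
This proves the first inequality in (7). The second follows from (4). ∎
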